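# What a skewed probability kernel can gain in density estimation: a constant in $L^p$ ($1<p<\infty$), a logarithm in $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Skewed kernels, such as the Gumbel kernel, have been proposed for estimating skewed densities. It is classical that they cannot improve on symmetric kernels in mean integrated squared error. We determine the order of the largest possible improvement for every $L^p$ risk, $1\le p<\infty$, for recursive and non-recursive estimators with nonrandom, nonnegative kernels. Replacing a kernel by its convolution with its reflection multiplies the $L^p$ risk by at most a constant $C_p$ if $1<p<\infty$, and the $L^1$ risk by at most $C\log n$. The constants do not depend on the density, the kernel or the dimension, and no smoothness or tail condition is needed. The logarithm is sharp: for every $s<2$, there is an $s$-Hölder density on $[0,1]$ for which, at infinitely many sample sizes, a skewed kernel beats all symmetric nonnegative kernels by a factor $c\log n$. In each dimension $d\ge2$, we give an explicit density for which the gain is at least a power of $\log n$ for all large $n$.

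## 1 Introduction

Most of the theory of kernel density estimation assumes that the kernel is symmetric. With extreme value data in mind, Slaoui [12] drops this assumption. He combines the Gumbel kernel with the stochastic approximation scheme of [10], selects the bandwidth for a weighted squared error, and reports in many of his simulations smaller absolute and squared errors than with the Gaussian kernel. This raises a question that a comparison of two kernels cannot settle. *How much is lost by using only symmetric kernels?*

For the Mean Integrated Squared Error (*MISE*), nothing is lost. The Fourier formula of Watson and Leadbetter [15] shows that a kernel is dominated by its even part, and Cline [3] shows that asymmetric kernels are inadmissible. This argument rests on Plancherel's identity and gives nothing for other losses. In the $L^1$ theory, Devroye and Penrod [7] obtain distribution-free lower bounds for even nonnegative kernels, and Devroye [6] obtains lower bounds for general sequences of kernels. These bounds do not compare the best symmetric kernel with the best kernel at an arbitrary density, and we know of no such comparison outside $L^2$.

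Our first aim is to bound the gain from skewness. Throughout, kernels are nonrandom probability densities. For every density and every dimension, we show that the gain is at most a constant in $L^p$, $1<p<\infty$ (Theorem 1), and at most $C\log n$ in $L^1$ (Theorem 2). A single symmetrization, which depends neither on the density nor on $n$, achieves both bounds.

Our second aim is to show that the gain in $L^1$ is real. On the line it reaches the order $\log n$ along a sequence of sample sizes, even for densities with almost two derivatives (Theorem 3). For the joint law of a normal vector and its exponentially distributed variance, skewed kernels have a strictly faster rate of convergence than symmetric ones (Theorem 4). So the conclusion of [3, 15] survives in $L^p$ up to a constant, and fails in $L^1$ by an unbounded factor.

The proofs borrow from several sources.

- Theorem 1 uses the transference method of Coifman and Weiss [4], applied to imaginary powers as in Cowling [5], and Stein's interpolation theorem [13]. The closest multiplier theorem we know is that of Bañuelos and Bogdan [1]. Their multipliers have a symmetric Lévy exponent in the denominator, whereas ours has an arbitrary asymmetric one.
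- Theorem 2 uses the idea that the entropy increments of a random walk control its regularity in total variation (Kaimanovich and Vershik [9]; see also [2]).
- Theorem 4 exploits a failure of $L^1$ regularity for the heat operator, in the spirit of Ornstein [11].

Section 2 defines the estimators and Section 3 states the results. Section 4 returns to the Gumbel kernel and to the weighted criterion of [12]. Section 5 concludes, and the proofs are in Appendix A.

## 2 Recursive estimators with a general kernel

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. A *kernel* is any probability density $K$ on $\mathbb R^d$; the bandwidth is part of $K$. We write $\check K(y)=K(-y)$, and call $K$ *symmetric* if $\check K=K$. The non-recursive estimator and its risk are
$$
f_{n,K}(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad R_{n,p}(K)=\big(\mathbb E\|f_{n,K}-f\|_p^p\big)^{1/p}.
$$
We compare
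$$
R^{\rm all}_{n,p}(f)=\inf_K R_{n,p}(K)\qquad\text{and}\qquad R^{\rm sym}_{n,p}(f)=\inf_{K=\check K}R_{n,p}(K).
$$
The second infimum covers all symmetric shapes with all bandwidths or bandwidth matrices, chosen with knowledge of $f$ and $n$.

Given kernels $K_k$ and stepsizes $\beta_k$, the recursive estimator is
$$
f_k(x)=(1-\beta_k)f_{k-1}(x)+\beta_kK_k(x-X_k),\qquad 1\le k\le n. \tag{1}
$$
The estimator of [12] corresponds to $K_k(y)=h_k^{-1}K^{\rm Gum}(-y/h_k)$, where $K^{\rm Gum}(z)=\exp(-z-e^{-z})$. We set
$$
w_k=\beta_k\prod_{j=k+1}^n(1-\beta_j),\qquad \overline K=\sum_{k=1}^nw_kK_k .
$$

## 3 Assumptions and main results

We use the following assumptions.

**(A1)** Kernels and stepsizes are nonrandom, $\beta_1=1$, and $\beta_k\in[0,1]$ for all $k$.

**(A2)** $1\le p<\infty$ and $f\in L^p(\mathbb R^d)$.

For $p=1$, (A2) holds for every density. The first proposition reduces the recursive case to the non-recursive one.

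**Proposition 1** (Recursive estimators). Under (A1)–(A2), the estimator (1) satisfies
$$
\big(\mathbb E\|f_n-f\|_p^p\big)^{1/p}\ge R_{n,p}(\overline K).
$$
Consequently, $R^{\rm all}_{n,p}(f)$ is also the infimum of the risk over all schemes (1), and $R^{\rm sym}_{n,p}(f)$ is the infimum over the schemes with symmetric kernels.

### 3.1 Upper bounds on the gain

**Theorem 1** ($L^p$ risk). For each $1<p<\infty$ there is a constant $C_p$, depending only on $p$, such that for every $d$, every kernel $K$ and every $g\in L^p(\mathbb R^d)$,
$$
\|\check K*g-g\|_p\le C_p\|K*g-g\|_p. \tag{2}
$$
Hence, under (A1)–(A2) and for all $n\ge1$,
$$
R_{n,p}(K*\check K)\le(1+C_p)\,R_{n,p}(K).
$$

**Theorem 2** ($L^1$ risk). There is a numerical constant $C$ such that for every $d$, every density $f$, every nonrandom kernel $K$ and every $n\ge2$,
$$
R_{n,1}(K*\check K)\le C\log n\;R_{n,1}(K).
$$

### 3.2 Densities for which skewness helps

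For $1<s<2$, let $C^s$ be the space of bounded functions on $\mathbb R$ whose derivative is bounded and Hölder of order $s-1$.

**Theorem 3** (The logarithm is attained). Let $d=1$ and $1<s<2$. There is $c_s>0$ with the following properties.

1. For every large $n$, there is a density $f$ supported in $[0,1]$, with $C^s$ norm bounded independently of $n$, such that
$$
R^{\rm sym}_{n,1}(f)\ge c_s\log n\;R^{\rm all}_{n,1}(f). \tag{3}
$$
2. There is a single density $f\in C^s$, supported in $[0,1]$, for which (3) holds for infinitely many $n$.

**Corollary 1.** Let $\Gamma_{n,p}$ be the smallest constant such that $R^{\rm sym}_{n,p}(f)\le\Gamma_{n,p}R^{\rm all}_{n,p}(f)$ for all densities $f\in L^p(\mathbb R)$. Then
$$
\Gamma_{n,2}=1,\qquad \sup_n\Gamma_{n,p}<\infty\quad(1<p<\infty),\qquad \Gamma_{n,1}\asymp\log n .
$$

The first equality is the classical result of [3, 15]. The other two statements follow from Theorems 1–3.

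The density in Theorem 3 is built for the purpose. In higher dimension, a standard model already separates the two rates.

**Theorem 4** (An explicit density). Let $d\ge2$. Let $T$ be standard exponential and, given $T$, let $Z$ be $\mathcal N(0,TI_{d-1})$. Let $f$ be the density of $(T,Z)$. There are $c,C>0$, depending only on $d$, such that for all large $n$,
$$
R^{\rm all}_{n,1}(f)\le Cn^{-2/(d+5)},\qquad R^{\rm sym}_{n,1}(f)\ge c\,n^{-2/(d+5)}(\log n)^{(d-1)/(d+5)} .
$$

**Remark 1.**

1. The condition $s<2$ in Theorem 3 is needed. For a density in $C^2(\mathbb R)$ supported in $[0,1]$, both infima are of order $n^{-2/5}$ (see the end of Section A.4).
2. The lower bounds use the positivity of the competing kernels. The symmetric signed kernel $K+\check K-K*\check K$ always has an $L^1$ bias at most twice that of $K$.
3. Inequality (2) contains M. Riesz's theorem on the Hilbert transform. This is the limiting case in which $K$ is a one-sided stable density of index $1/2$ whose scale tends to zero.

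## 4 Applications

### 4.1 The Gumbel kernel

The difference of two independent Gumbel variables is logistic. So if $K$ is the Gumbel kernel with bandwidth $h$, then $K*\check K$ is the logistic kernel with the same bandwidth. By Theorems 1 and 2, its risk exceeds that of the Gumbel estimator by at most a constant factor in $L^p$, $1<p<\infty$, and a logarithmic factor in $L^1$. This holds however skewed or heavy-tailed the density is.

By Proposition 1, the recursive Gumbel estimator, with any stepsizes and bandwidths satisfying (A1), is matched in the same sense by the symmetric kernel $\overline K*\check{\overline K}$.

### 4.2 The weighted criterion

The criterion of [12] is
$$
MWISE(K)=\mathbb E\int(f_{n,K}-f)^2f .
$$
The underlying norm is not translation invariant, and here the gain can be a power of $n$. The mechanism is the familiar one behind boundary kernels [8]. We record it with a lower bound valid for all symmetric kernels.

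**Proposition 2.** For the standard exponential density, there are $c,C>0$ such that for all large $n$,
$$
\inf_KMWISE(K)\le Cn^{-2/3},\qquad \inf_{K=\check K}MWISE(K)\ge cn^{-1/2}.
$$

**Remark 2.** A little asymmetry also helps for the standard Gumbel density $f$. Take a compactly supported symmetric kernel, scale it to have variance $h^2$, and translate it by $-ch^2/2$. The bias is then $h^2(f''+cf')/2+o(h^2)$, and the leading variance term does not depend on $c$. The substitution $u=e^{-x}$ gives
$$
\int(f''+cf')^2f=\tfrac2{243}\,(7-2c+3c^2).
$$
Passing from $c=0$ to $c=1/3$ therefore multiplies the optimal asymptotic *MWISE* by $(20/21)^{1/5}\simeq0.99$. The useful displacement has order $h^2$, whereas the mean of the Gumbel kernel has order $h$.

## 5 Conclusion

Among nonrandom nonnegative kernels, the restriction to symmetric ones costs nothing in *MISE* and at most a constant factor in $L^p$, $1<p<\infty$. In $L^1$, its worst-case cost is of exact order $\log n$. These statements hold for recursive and non-recursive estimators alike.

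We have not determined the best constants $C_p$ or the largest possible gain in *MWISE*. We also do not know whether a single density on the line can satisfy (3) for all large $n$.

## A Proofs

We write $\tau_yg=g(\cdot-y)$ and $\widehat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$. We denote Lebesgue measure by $|\cdot|$ and the unit mass at $x$ by $\delta_x$. The constants $c,C>0$ may change from line to line. Jensen's inequality and the usual bound on the variance give
$$
\|K*f-f\|_p\le R_{n,p}(K),\qquad R_{n,1}(K)\le\|K*f-f\|_1+\Big(\frac{\|K\|_\infty}{n}\Big)^{1/2}\int\sqrt{K*f}. \tag{4}
$$

Both $L^1$ lower bounds use the following lemma.

**Lemma 1.** Suppose that $\mathbb P(f(X_1)\le M)\ge1/2$, and that the kernel $L$ gives mass at least $1/2$ to a set $B$. Then, for a numerical constant $c$,
$$
R_{n,1}(L)+n^{-1/2}\ge c\min\{1,(nM|B|)^{-1/2}\}.
$$

*Proof.* Let $G(z)=\big(\sum_iL(z-X_i)^2\big)^{1/2}$ and $S=n^{-1}\mathbb E\int G\in(0,1]$. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum\xi_i|\ge c\,\mathbb E(\sum\xi_i^2)^{1/2}$ for independent centred variables. We apply it at each $z$, use the triangle inequality in $\mathbb R^n$, and integrate. This gives
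$$
2R_{n,1}(L)\ge\mathbb E\|f_{n,L}-L*f\|_1\ge c\,(S-n^{-1/2}).
$$

It remains to bound $S$ from below. Writing $G=G^2/G$, with $0/0=0$, we have
$$
S=\mathbb E\int\frac{L(y)^2}{G(X_1+y)}\,dy .
$$
Let $G'$ be defined as $G$ without the term $i=1$. Then $G(X_1+y)\le L(y)+G'(X_1+y)$. By independence,
$$
\mathbb E\big[G'(X_1+y)\mathbb 1_{\{f(X_1)\le M\}}\big]\le MnS .
$$
Hence $G'(X_1+y)\le4MnS$ with probability at least $1/4$. The Cauchy–Schwarz inequality on $B$ now gives
$$
S\ge\frac14\int_B\frac{L^2}{L+4MnS}\ge\frac1{16\,(1+4MnS|B|)} .
$$
So either $S\ge1/32$ or $S^2\ge1/(128Mn|B|)$. ∎

### A.1 Proof of Proposition 1

We have $f_n=\sum_kw_kK_k(\cdot-X_k)$ and $\sum_kw_k=1$. Permuting the sample does not change the law of $f_n$, and the average of $f_n$ over all permutations is $f_{n,\overline K}$. Minkowski's inequality gives the bound. If all the $K_k$ are symmetric, so is $\overline K$. Conversely, $\beta_k=1/k$ and $K_k=K$ give $f_n=f_{n,K}$. ∎

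### A.2 Proof of Theorem 1

For a bounded function $m$, let $\|m\|_{M_r}$ be the norm on $L^r(\mathbb R^d)$ of the operator that multiplies Fourier transforms by $m$. Complex powers use the principal branch.

**Lemma 2.** For $1<r<\infty$ there is $B_r\ge e^{\pi/2}$ such that for every $d$, every kernel $L$, and all $\mu,\lambda>0$,
$$
\big\|(\mu+\lambda(1-\widehat L))^{\pm i}\big\|_{M_r}\le B_r .
$$

*Proof.* This is the transference argument of [4]. Since $|\mu^{\pm i}|=1$, we may assume $\mu=1$. Let $a=\eta\mp i$ with $0<\eta<1$, and let
$$
k(t)=t^{a-1}e^{-t}\,\mathbb 1_{\{t>0\}}/\Gamma(a).
$$
The Laplace transform of $k$ is $(1+\zeta)^{-a}$ for $\operatorname{Re}\zeta\ge0$. In particular, $|\widehat k(\xi)|+|\xi\,\widehat k'(\xi)|$ is bounded uniformly in $\xi$ and $\eta$. By Mihlin's theorem [14, Ch. IV], convolution with $k$ on $L^r(\mathbb R)$ has norm at most a constant $B_r$. The norm $B$ of convolution with $k\mathbb 1_{[0,T]}$ is therefore at most $B_r+\int_T^\infty|k|$.

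Let $(S_u)_{u\in\mathbb R}$ be a two-sided compound Poisson process with rate $\lambda$, jump density $L$ and $S_0=0$. For $g\in L^r(\mathbb R^d)$, apply the last bound to $u\mapsto g(x+S_u)\mathbb 1_{[-T,U]}(u)$:
$$
\int_0^U\Big|\int_0^Tk(t)g(x+S_{u-t})\,dt\Big|^rdu\le B^r\int_{-T}^U|g(x+S_u)|^rdu .
$$
Integrate in $x$, translate $x$ by $S_u$, and take expectations. Since $S_u-S_{u-t}$ has the law of $S_t$, Jensen's inequality gives
$$
U\,\Big\|\int_0^Tk(t)\,\mathbb E g(\cdot-S_t)\,dt\Big\|_r^r\le B^r(U+T)\|g\|_r^r .
$$
Let $U\to\infty$ and then $T\to\infty$. The limiting operator has multiplier
$$
\int_0^\infty k(t)e^{-t\lambda(1-\widehat L)}\,dt=(1+\lambda(1-\widehat L))^{-a}.
$$
Finally let $\eta\to0$. Bounded pointwise convergence preserves the bound on the multiplier norm. ∎

For $p=2$, (2) follows from $|1-\widehat{\check K}|=|1-\widehat K|$. For $p\ne2$, choose $r\in(1,\infty)$ and $\theta_0\in(0,1)$ with $1/p=(1-\theta_0)/r+\theta_0/2$. Put
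$$
K^s=(K+\check K)/2,\qquad\psi=1-\widehat K,\qquad\alpha=\operatorname{Re}\psi=1-\widehat{K^s}\ge0 .
$$
Fix $\mu>0$, and consider the multipliers
$$
F_w=(\mu+\psi+w^2\alpha)^i,\qquad w\in\mathbb C,\quad|\operatorname{Im}w|\le1 .
$$
On this strip $\operatorname{Re}w^2\ge-1$, so the base has real part at least $\mu$. Thus $F_w$ is continuous in $w$, analytic in the interior, and satisfies $\|F_w\|_{M_2}\le e^{\pi/2}$.

For real $w$,
$$
\psi+w^2\alpha=(1+w^2)(1-\widehat L),\qquad L=\frac{K+w^2K^s}{1+w^2},
$$
and $L$ is a kernel. Lemma 2 gives $\|F_w\|_{M_r}\le B_r$.

Apply Stein's interpolation theorem [13] on each half of the strip. On the lines $|\operatorname{Im}w|=\theta$ it gives $\|F_w\|_{M_{p_\theta}}\le B_r$, where $1/p_\theta=(1-\theta)/r+\theta/2$. When $\theta\le\theta_0$, the exponent $p$ lies between $p_\theta$ and $2$. By the Riesz–Thorin theorem,
$$
\|F_w\|_{M_p}\le B_r\qquad\text{for all }|w|\le\theta_0 .
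$$

The coefficient of $w^2$ in the Taylor series of $F_w$ is $i\alpha(\mu+\psi)^{i-1}$. By Cauchy's formula, its $M_p$ norm is at most $B_r/\theta_0^2$. Multiplying by $(\mu+\psi)^{-i}$ and using Lemma 2 again, we get
$$
\|\alpha/(\mu+\psi)\|_{M_p}\le B_pB_r/\theta_0^2 .
$$
Therefore
$$
\|g-K^s*g\|_p\le B_pB_r\theta_0^{-2}\,\|\mu g+g-K*g\|_p ,
$$
first for $g\in L^2\cap L^p$ and then, by density, for $g\in L^p$. Let $\mu\to0$ and use $\check K=2K^s-K$ to obtain (2).

The risk bound follows from
$$
f_{n,K*\check K}-f=\check K*(f_{n,K}-f)+(\check K*f-f),
$$
together with Young's inequality, (2) and (4). ∎

### A.3 Proof of Theorem 2

A small risk forces $f$ to live on a set whose volume is polynomial in $n$ when measured in the units of the kernel. This is the content of Lemma 3. Lemma 4 then bounds the bias of $K*\check K$ in terms of the logarithm of that volume. Below, $X\sim f$ and $Y,Y'\sim K$ are independent.

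**Lemma 3.** Let $J=R_{n,1}(K)$. There are $H>0$ and a Borel set $A$ such that
$$
H|A|\le64n^2,\qquad\int_{\{K>H\}}K\le4J,\qquad\int_{A^c}f\le4J .
$$

*Proof.* At a point $z$, consider the sum of those terms $n^{-1}K(z-X_i)$ that exceed $2f(z)$. This sum is either zero or larger than $2f(z)$, so it is at most $2(f_{n,K}(z)-f(z))_+$. Integrating and taking expectations gives
$$
\mathbb P\big(K(Y)>2nf(X+Y)\big)\le J. \tag{5}
$$

Let $M\in(0,\infty)$ be a median of $K(Y)$, and let $K_>=K\mathbb 1_{\{K>M\}}$, which has mass at most $1/2$. We have $(K-K_>)*f\le M$ and $K_>*f\le K_>*(f-2M)_++M$. Hence
$$
(f-2M)_+\le K_>*(f-2M)_++(f-K*f)_+ .
$$
Integration and (4) give $\int(f-2M)_+\le J$. It follows that $\mathbb P(f(X)>4M)\le2J$ and, by (4) again, $\mathbb P(f(X+Y)>4M)\le3J$. With $H=8nM$, (5) now gives $\mathbb P(K(Y)>H)\le4J$.

Next let
$$
A_0=\{f\ge M/(2n)\},\qquad A=\{x:\mathbb P(x+Y\in A_0)\ge1/4\}.
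$$
Since $\int\mathbb P(x+Y\in A_0)\,dx=|A_0|$, we have $|A|\le4|A_0|\le8n/M$. For $x\notin A$, the event $\{K(Y)\ge M,\ x+Y\notin A_0\}$ has probability at least $1/4$, and on it $K(Y)>2nf(x+Y)$. By (5), $\mathbb P(X\notin A)\le4J$. ∎

**Lemma 4.** Let $0<\varepsilon\le1$ and $0<|A|<\infty$. Suppose that $K\le H$, $\|K*f-f\|_1\le\varepsilon$ and $\int_{A^c}f\le\varepsilon$. Then, for a numerical constant $C$,
$$
\|K*\check K*f-f\|_1\le C\varepsilon\log(e+H|A|).
$$

*Proof.* Put $\Delta=\delta_0-K*\check K$ and, for $g\in L^1$,
$$
a(g)=\mathbb E\|\tau_Yg-K*g\|_1^2 .
$$
The functional $a$ is convex and translation invariant, and $a(K*g)\le a(g)$. The variable $Z=Y-Y'$ has the symmetric density $K*\check K$, so
$$
\Delta*g*h=\tfrac12\,\mathbb E\big[(g-\tau_Zg)*(h-\tau_{-Z}h)\big].
$$
Moreover, $\mathbb E\|g-\tau_{\pm Z}g\|_1^2=\mathbb E\|\tau_Yg-\tau_{Y'}g\|_1^2\le4a(g)$. Hence
$$
\|\Delta*g*h\|_1\le2\sqrt{a(g)a(h)}\le a(g)+a(h). \tag{6}
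$$

*Step 1: a killed random walk.* Let $\sigma=\min\{1,f\mathbb 1_A/(K*f)\}$, with $\sigma=0$ where $K*f=0$. Define
$$
u_0^x=\delta_x,\qquad u_{t+1}^x=\sigma\cdot(K*u_t^x),\qquad \ell_t^x=\int(1-\sigma)\,(K*u_t^x).
$$
For $t\ge1$, $u_t^x$ is a sub-probability density bounded by $H$. Since $\sigma\cdot(K*f)\le f$, induction gives $\int u_t^x\,f(x)\,dx\le f$ for all $t$. Therefore
$$
\int\ell_t^xf(x)\,dx\le\int(1-\sigma)(K*f)=\int(K*f-f\mathbb 1_A)_+\le2\varepsilon. \tag{7}
$$
Set $q_t=\int\tau_{-x}u_t^x\,f(x)\,dx$. Then $q_0=\delta_0$, each $q_t$ with $t\ge1$ is a sub-probability density, and (7) gives
$$
\|K*q_t-q_{t+1}\|_1\le2\varepsilon,\qquad t\ge0. \tag{8}
$$

*Step 2: entropy.* Let $\theta=1/|A|$ and $\phi(v)=(v+\theta)\log(1+v/\theta)-v$ for $v\ge0$. This function is nonnegative and increasing, with $\phi''(v)=1/(v+\theta)$ and $\phi(v)\le v\log(1+v/\theta)$. In particular,
$$
\int\phi(u_1^x)\le\log(1+H|A|).
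$$

Fix $x$ and $t\ge1$, and write $v=\tau_Yu_t^x$ and $w=K*u_t^x=\mathbb Ev$. Taylor's formula gives
$$
\phi(v)-\phi(w)-\phi'(w)(v-w)\ge\frac{(v-w)^2}{2(v+w+\theta)} .
$$
Take expectations, integrate, and use $u_{t+1}^x\le w$. We obtain
$$
D_t^x:=\int\phi(u_t^x)-\int\phi(u_{t+1}^x)\ge\frac12\,\mathbb E\int\frac{(v-w)^2}{v+w+\theta}.
$$
Since $\int_A(v+w+\theta)\le3$, the Cauchy–Schwarz inequality gives $\mathbb E\big(\int_A|v-w|\big)^2\le6D_t^x$.

The variable $\int_{A^c}|v-w|$ is at most $2$. Its mean is at most $2\int_{A^c}w\le2\ell_t^x$, because $\sigma=0$ outside $A$. Its second moment is thus at most $4\ell_t^x$, and
$$
a(u_t^x)\le12D_t^x+8\ell_t^x .
$$
Let $T=\lceil1/\varepsilon\rceil$ and $a_t=a(q_t)$. We average over $x$, use convexity and (7), and sum over $t$:
$$
\sum_{t=1}^Ta_t\le\Lambda:=12\log(1+H|A|)+32. \tag{9}
$$

*Step 3: telescoping.* Let $r_t=\|\Delta*q_t^{*3}*f\|_1$. We use three factors so that one can absorb the error (8) while two remain for (6). With $p_t=K*q_t$,
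$$
q_t^{*3}-q_{t+1}^{*3}=q_t^{*3}*(\delta_0-K^{*3})+(p_t-q_{t+1})*(p_t*p_t+p_t*q_{t+1}+q_{t+1}*q_{t+1}).
$$
We have $\|f-K^{*3}*f\|_1\le3\varepsilon$ and $a(p_t)\le a_t$. For $t\ge1$, (6) and (8) therefore give
$$
r_t-r_{t+1}\le3\varepsilon\cdot2a_t+2\varepsilon\,(3a_t+3a_{t+1}).
$$
By (9), some $m\le T$ has $a_m\le\Lambda\varepsilon$, and then $r_m\le2\Lambda\varepsilon$ by (6). Summing over $1\le t<m$ gives $r_1\le20\Lambda\varepsilon$.

Finally, (8) with $t=0$ gives $\|q_1*f-f\|_1\le3\varepsilon$, so $\|q_1^{*3}*f-f\|_1\le9\varepsilon$. Hence $\|\Delta*f\|_1\le(20\Lambda+18)\varepsilon$. ∎

We now prove the theorem. The risk $J=R_{n,1}(K)$ is positive, because $f_{n,K}$ is not almost surely constant. Since every $L^1$ risk is at most $2$, we may assume $J\le1/9$.

Take $H$ and $A$ from Lemma 3, and let $K_0$ be $K\mathbb 1_{\{K\le H\}}$ normalized to have mass one. Then $K_0\le2H$ and $\|K-K_0\|_1\le8J$. Lemma 4 applies to $K_0$ with $\varepsilon=9J$, and yields
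$$
\|K*\check K*f-f\|_1\le16J+CJ\log(e+128n^2).
$$
The stochastic term satisfies $\mathbb E\|\check K*(f_{n,K}-K*f)\|_1\le2J$. Adding the two bounds proves the theorem. ∎

### A.4 Proof of Theorem 3

We first construct a discrete law that is almost invariant under a directed random walk, but loses a fixed amount of mass under every nonzero symmetric move.

**Lemma 5.** Let $k$ be a large integer and $N=2^{9k}$. There are a set $\Sigma\subset\mathbb Z_N$, a random variable $U$ with values in $\Sigma$, and an independent integer-valued variable $V$ such that:

1. $\mathbb EV=0$, $|V|\le N-1$, and $\max_j\mathbb P(V=j)\le720k^{-6}$;
2. the laws of $U+V$ and $U$ on $\mathbb Z_N$ are at $\ell^1$ distance at most $C/k$;
3. $\mathbb P(U+j\notin\Sigma)+\mathbb P(U-j\notin\Sigma)\ge9/10$ for every $j\ne0$ in $\mathbb Z_N$.

*Proof.* Let $m=\lfloor k/10\rfloor$ and $\mathcal S=\{x\in\mathbb Z_{\ge0}^k:\sum x_i\le m\}$. This set has at most $4^k$ elements.

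Draw $v_1,\dots,v_{k-1}$ independently and uniformly from $\{1,\dots,2\cdot256^k\}$. Put $v_k=-\sum_{i<k}v_i$ and $\pi(z)=\sum_i z_iv_i$. A nonzero $z\in\mathcal S+\mathcal S-\mathcal S-\mathcal S$ has at most $4m<k$ nonzero coordinates, so its coordinates are not all equal. Hence $\pi(z)=\sum_{i<k}(z_i-z_k)v_i$ vanishes with probability at most $1/(2\cdot256^k)$.

There are at most $256^k$ such $z$, so we can fix the $v_i$ for which no $\pi(z)$ vanishes. Since $|\pi(z)|\le k^2256^k<N$, the map $\pi$ is then injective modulo $N$ on $\mathcal S-\mathcal S$.

Let $\xi_t$ be the sum of $t$ independent, uniformly chosen standard basis vectors of $\mathbb Z^k$. Let $\Sigma=\pi(\mathcal S)$ and $U=\pi(\xi_\tau)$, both modulo $N$, where $\tau$ is independent and uniform on $\{1,\dots,m\}$. Let $V$ be an independent copy of $\pi(\xi_6)$.

Part 1 follows from $\sum v_i=0$, the bound $|v_i|\le2k\,256^k$, and the injectivity of $\pi$ on $\mathcal S$. Adding $V$ to $U$ replaces $\tau$ by $\tau+6$, which gives Part 2 with the bound $12/m$.

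For Part 3, if $j\notin\pi(\mathcal S-\mathcal S)$, both probabilities equal one. Otherwise $j=\pi(z)$ for a unique nonzero $z\in\mathcal S-\mathcal S$. Replacing $j$ by $-j$ if necessary, we may assume $z_i<0$ for some $i$. By injectivity, $U+j\in\Sigma$ implies $\xi_\tau+z\in\mathcal S$, so that the $i$-th coordinate of $\xi_\tau$ is positive. This has probability at most $m/k\le1/10$. ∎

**The densities.** Let $k=\lfloor\kappa\log n\rfloor$, where $\kappa>0$ is small, and set
$$
N=2^{9k},\qquad\varepsilon=\Big(\frac N{k^2n}\Big)^{2/5},\qquad\ell=\frac{\sqrt\varepsilon}k,\qquad w=\frac\ell N .
$$
These choices give
$$
nk^3w\varepsilon^2=1. \tag{10}
$$
Fix a smooth density $f_0$ supported in $[0,1]$ and a smooth even density $\chi$ supported in $(-1/2,1/2)$. Let $Z\sim\chi$ be independent of $(U,V)$. Define the $\ell$-periodic function
$$
\gamma(x)=N\sum_{j\in\mathbb Z}\mathbb P(U=j\bmod N)\,\chi(x/w-j).
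$$
Then $\gamma/\ell$ is the density of $w(U+Z)$ modulo $\ell$, so $\gamma$ has mean one over a period. Also,
$$
\|\varepsilon\gamma\|_{C^s}\le C\varepsilon Nw^{-s}=C\varepsilon^{1-s/2}N^{1+s}k^s .
$$
Since $s<2$ and $N\le n^{7\kappa}$, we can choose $\kappa=\kappa(s)$ so that this bound is at most a negative power of $n$.

Consider any density supported in $[0,1]$ of the form
$$
f=\lambda\,(g+\varepsilon f_0\gamma+e),\qquad\tfrac12\le\lambda\le1,\quad\|g''\|_1\le k,\quad\|e\|_1\le\varepsilon/k,\quad f\le2\|f_0\|_\infty, \tag{11}
$$
where $g$ is smooth and supported in $[0,1]$. We claim that for large $n$, uniformly over these densities,
$$
R^{\rm all}_{n,1}(f)\le C\varepsilon/k,\qquad R^{\rm sym}_{n,1}(f)\ge c\,\varepsilon. \tag{12}
$$

**The skewed kernel.** Let $K$ be the density of $w(V+W/k)$, where $W$ is independent and uniform on $[-1,1]$. By Lemma 5, $K$ has mean zero, is supported in $[-\ell,\ell]$, and is bounded by $C/(k^5w)$. By (10), the last term in (4) is at most $C(nk^5w)^{-1/2}=C\varepsilon/k$.

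For the bias, Taylor's formula gives $\|K*g-g\|_1\le\ell^2k=\varepsilon/k$, and clearly $\|K*e-e\|_1\le2\varepsilon/k$. Part 2 of Lemma 5 shows that the mean of $|K*\gamma-\gamma|$ over a period is at most $C/k+\|\chi'\|_1/k$. Moreover,
$$
|K*(f_0\gamma)-f_0\gamma|\le f_0\,|K*\gamma-\gamma|+\ell\,\|f_0'\|_\infty\,(K*\gamma)\,\mathbb 1_{[-1,2]} .
$$
Since $\ell\le1/k$, the left side has integral at most $C/k$. This proves the first half of (12).

**Symmetric kernels.** Suppose that $L$ is symmetric and $R_{n,1}(L)\le c_0\varepsilon$, where $c_0$ is a small numerical constant. We show that $L$ is too concentrated for this to be possible.

Since $f$ is supported in $[0,1]$, we have $|\widehat f(\xi)|\ge1/2$ for $|\xi|\le1$. For these $\xi$,
$$
1-\operatorname{Re}\widehat L(\xi)\le2\|L*f-f\|_1 .
$$
Average over $\xi\in[0,1]$ and use $1-y^{-1}\sin y\ge\min(y^2,1)/7$. This gives, with no use of symmetry,
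$$
\int\min(y^2,1)L(y)\,dy\le14\,\|L*f-f\|_1. \tag{13}
$$
In particular, $L$ gives mass at most $14c_0$ to $\{|y|>\sqrt\varepsilon\}$.

Next let $E$ be the union of the intervals $[w(j-\frac12),w(j+\frac12))$ over all integers $j$ whose residue lies in $\Sigma$. Let $\bar e$ be the mean of $\mathbb 1_E$ over a period, and put
$$
\varphi=\mathbb 1_E-\bar e,\qquad\Phi(y)=\int\varphi(x+y)f(x)\,dx .
$$
We treat the three terms of (11) separately.

- Since $\varphi$ is periodic with mean zero and $|\varphi|\le1$, two integrations by parts bound the contribution of $g$ by $\ell^2k=\varepsilon/k$.
- The contribution of $e$ is at most $\varepsilon/k$.
- By one integration by parts, $\int\varphi(x+y)\gamma(x)f_0(x)\,dx$ differs from the mean of $\varphi(\cdot+y)\gamma$ over a period by at most $2\ell\|f_0'\|_1$.

As $w(U+Z)\in E$ almost surely, we obtain, uniformly in $y$,
$$
\Phi(0)-\Phi(y)=\lambda\varepsilon\,Q(y)+O(\varepsilon/k),\qquad Q(y)=\mathbb P\big(w(U+Z)+y\notin E\big).
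$$

Let $j_y$ be the integer nearest to $Z+y/w$, so that $Q(y)=\mathbb P(U+j_y\notin\Sigma)$. Since $\chi$ is even, $j_{-y}$ has the law of $-j_y$. If $y$ belongs to $D=\{y:\operatorname{dist}(y,\ell\mathbb Z)>w\}$, then $j_y\ne0$ modulo $N$. Part 3 of Lemma 5 then gives $Q(y)+Q(-y)\ge9/10$. Since $L$ is symmetric and nonnegative,
$$
c_0\varepsilon\ge\int\varphi\,(f-L*f)=\int\big(\Phi(0)-\Phi(y)\big)L(y)\,dy\ge\frac{9\varepsilon}{40}\int_DL-\frac{C\varepsilon}k .
$$

For small $c_0$ and large $n$, it follows that $L$ gives mass at least $1/2$ to $B=[-\sqrt\varepsilon,\sqrt\varepsilon]\setminus D$. Since $\sqrt\varepsilon=k\ell$, we have $|B|\le6kw$. Lemma 1 and (10) yield
$$
c_0\varepsilon+n^{-1/2}\ge c\min\{1,k\varepsilon\}.
$$
But $n^{-1/2}=\varepsilon(k^3w)^{1/2}=o(\varepsilon)$, while $k\to\infty$ and $\varepsilon\to0$. This is a contradiction for large $n$, and (12) is proved.

**End of the proof.** Since $k\asymp\log n$, (12) implies (3). For Part 1, take $g=f_0$ and $e=0$.

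For Part 2, let $k_j,\varepsilon_j,\gamma_j$ correspond to sample sizes $n_j$. Choose the $n_j$ to increase so fast that, for all $j\ge1$,
$$
\|\varepsilon_j\gamma_j\|_{C^s}\le2^{-j},\qquad\Big\|\Big(f_0+f_0\sum_{i<j}\varepsilon_i\gamma_i\Big)''\Big\|_1\le k_j,\qquad\sum_{i>j}\|\varepsilon_i\gamma_i\|_\infty\le\frac{\varepsilon_j}{k_j}.
$$
The density proportional to $f_0\,(1+\sum_i\varepsilon_i\gamma_i)$ belongs to $C^s$ and has the form (11) at every $n_j$. ∎

To check Remark 1(1), let $f\in C^2(\mathbb R)$ be supported in $[0,1]$. By (4), the symmetric uniform kernel of width $n^{-1/5}$ has risk $O(n^{-2/5})$. Conversely, if any kernel has risk at most $b=c_0n^{-2/5}$, then by (13) it gives mass at least $1/2$ to $\{y^2\le28b\}$. For small $c_0$ and large $n$, this contradicts Lemma 1.

### A.5 Proof of Theorem 4

Let $q=d-1$, and write points as $y=(t,x)\in\mathbb R\times\mathbb R^q$. If $W$ is a Brownian motion in $\mathbb R^q$ independent of $T$, then $f$ is the density of $(T,W_T)$.

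**Upper bound.** Let $K$ be the density of $(U,W_U)$, where $U$ is independent of $(T,W)$ and uniform on $[h,2h]$, with $h\le1$. Then $K*f$ is the density of $(T+U,W_{T+U})$. The laws of $T+u$ and $T$ are at $L^1$ distance at most $2u$, so $\|K*f-f\|_1\le4h$.

We also have $\|K\|_\infty\le Ch^{-1-q/2}$. The Cauchy–Schwarz inequality with weight $(1+|y|)^{d+1}$ gives $\int\sqrt{K*f}\le C$. By (4),
$$
R_{n,1}(K)\le4h+C(nh^{1+q/2})^{-1/2}.
$$
It suffices to take $h=n^{-2/(q+6)}$.

**Lower bound.** Let $b=c_0\,n^{-2/(q+6)}(\log n)^{q/(q+6)}$, and suppose that a symmetric kernel $L$ has $R_{n,1}(L)\le b$.

Let $\mathcal D=\partial_t+\frac12\sum_i\partial_{x_i}^2$. If $\Phi$ is smooth and bounded, with bounded first and second derivatives, Itô's formula gives
$$
\Phi(y)=\int(\Phi-\mathcal D\Phi)(y+z)f(z)\,dz .
$$
Integrating against $L$ and using (4), we get
$$
\Big|\int\Phi L-\Phi(0)\Big|\le b\,\|\Phi-\mathcal D\Phi\|_\infty. \tag{14}
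$$

We apply this to two functions. Put
$$
\rho=b^2+t^2+|x|^4,\qquad\Theta=\log(1+1/\rho),\qquad P=|x|^2-qt,
$$
$$
\Phi_1=\frac{\sqrt\rho}{1+\sqrt\rho},\qquad\Phi_2=P\,\Theta .
$$
We have $|\mathcal D\rho|\le C\rho^{1/2}$ and $|\nabla_x\rho|\le4\rho^{3/4}$. The chain rule gives
$$
|\mathcal D\Phi_1|\le C,\qquad|\mathcal D\Theta|\le C\rho^{-1/2},\qquad|\nabla_x\Theta|\le C\rho^{-1/4}.
$$
Moreover, $\mathcal DP=0$, $|P|\le C\rho^{1/2}$, $|\nabla_xP|\le2\rho^{1/4}$ and $\Theta\le\rho^{-1/2}$. It follows that $\Phi_2$ and
$$
\mathcal D\Phi_2=P\,\mathcal D\Theta+\nabla_xP\cdot\nabla_x\Theta
$$
are bounded by a constant depending only on $d$.

Now $\Phi_1(0)\le b$ and $\Phi_2(0)=0$. The bounded function $t\Theta$ is odd, so its integral against $L$ vanishes. This is where symmetry enters. Thus (14) gives
$$
\int\Phi_1L\le Cb,\qquad\int|x|^2\,\Theta\,L\le Cb .
$$

By the first inequality, $L$ gives mass at least $3/4$ to $\{\sqrt\rho\le C'b\}$, for a suitable constant $C'$ and large $n$. On this set $\Theta\ge c\log n$. By the second inequality, $L$ then gives mass at least $1/2$ to
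$$
B=\{|t|\le C'b,\ |x|^2\le C''b/\log n\},\qquad|B|\le Cb^{1+q/2}(\log n)^{-q/2}.
$$
Lemma 1, with $M$ a median of $f(X_1)$, now gives
$$
b+n^{-1/2}\ge c\min\{1,\ c_0^{-(q+6)/4}\,b\},
$$
where $c$ depends only on $d$. Since $n^{-1/2}=o(b)$ and $b\to0$, this is impossible for small $c_0$ and large $n$. ∎

### A.6 Proof of Proposition 2

Let $K$ be uniform on $[-h,0]$. For $x\ge0$ we have $K*f(x)=f(x)(1-e^{-h})/h$. Hence $MWISE(K)\le h^2+(nh)^{-1}$, and we take $h=n^{-1/3}$.

Now let $L$ be symmetric, and put $a=n^{-1/2}$. There are two cases.

Suppose first that $\int_{|y|\ge a}L\ge1/2$. The function $y\mapsto\mathbb P(0\le X_1+y\le a)$ attains its maximum $1-e^{-a}$ at $y=0$ and vanishes for $y\ge a$. Therefore
$$
\int_0^a(f-L*f)\ge(1-e^{-a})\int_a^\infty L\ge\frac{1-e^{-a}}4 .
$$
By the Cauchy–Schwarz inequality, $\int(L*f-f)^2f\ge ca$.

Otherwise $\int_{-a}^aL^2\ge1/(8a)$. Since $\int f(x-y)f(x)\,dx=e^{-|y|}/2$ and $L*f\le1$, the weighted variance is at least
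$$
\frac1n\Big(\frac{e^{-a}}{16a}-1\Big).
$$
In both cases $MWISE(L)\ge cn^{-1/2}$ for large $n$. ∎
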